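\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bph}{\bm{\varphi}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\Eb}{\overline{\mathbb{E}}}

\title{A short proof of a corrected consistency theorem for continuous-time identification under multisine excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SRIVC-c estimator identifies a continuous-time system from a known multisine input and noisy output samples. Its consistency theorem states that the normal matrix is generically non-singular under fast sampling, that the true parameter is the only converging point, and that every iterate is consistent. We analyse all three statements through one identity, for stable single-input single-output systems, under the original conditions on excitation and model orders and with regular sampling free of aliasing. The first statement is proved in full. The second is proved for stable coprime limits outside a null set of denominators, which the original argument must also exclude. When the output is interpolated by a zero or first-order hold, an exact example shows that this exception cannot be removed and that the third statement is false as written. We replace it by a contraction bound on compact sets of non-exceptional models, which gives convergence if the denominator order is correct and the sampling is fast enough. When the output is reconstructed as a multisine, all three statements hold as written.
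\end{abstract}

\section{Introduction}
Direct identification of a continuous-time (CT) system requires filtered derivatives of signals that are usually known only through their samples. The Simplified Refined Instrumental Variable method for Continuous-time systems (SRIVC) \cite{young1980} obtains them by passing the samples through a zero-order hold (ZOH) or a first-order hold (FOH). Its consistency for held inputs was studied by Pan et al.\ \cite{pan2020}, building on the discrete-time theory of S\"oderstr\"om and Stoica \cite{ss1983}. For multisine inputs, Gonz\'alez, Rojas, Pan and Welsh \cite{grpw} introduced the SRIVC-c estimator, which filters the input exactly and interpolates only the output. Their main result, \cite[Theorem 4]{grpw}, is our subject.

The proof in \cite{grpw} is the only one we know of. It splits the normal matrix into exact, interpolation and noise terms, and proves the analyticity of the exact term through the amplitudes and phases of its entries. A separate calculation treats the converging points, and the last statement is referred to a linearisation in \cite{pan2020}. The later closed-loop analysis in \cite{pan2021} follows the same plan, with a singular value condition on the interpolation term. The multisine consistency results of \cite{gonzalez2024} concern other estimators.

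Our ingredients have precedents. The Sylvester matrix and the use of analyticity to obtain genericity come from \cite{ss1983}, and both appear in \cite{pan2020,grpw}. The comparison with exactly filtered regressors is taken from \cite{grpw}. The incremental form of the iteration is used in \cite{young2015}, and it is classical that an instrumental variable step with exact regressors is consistent \cite{ss1983}. Fixed points of refined instrumental variable iterations are known to be stationary points of the output error cost \cite{young2015,vau2026}, and false solutions of related correlation equations are exhibited in \cite{garatti2014}. What we add is that one exact identity governs all three statements, and also shows where two of them need correction.

Under the assumptions of \cite{grpw}, recalled in Section \ref{sec:analysis}, and with regular sampling free of aliasing,
\begin{itemize}
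\item we give a short, self-contained proof of generic non-singularity for fast sampling, and of the uniqueness of the converging point among stable coprime models outside a null set of denominators;
\item we show that, on compact sets of such models and for a small sampling period $h$, each asymptotic iteration multiplies the error by $O(h)$, which gives convergence when the denominator order is correct;
\item we prove the three statements as written when the output is reconstructed as a multisine; and
\item we show that, with a ZOH or FOH on the output, the literal second and third statements are false.
\end{itemize}

Sections \ref{sec:problem} and \ref{sec:estimator} describe the problem, the estimator and the original theorem. Section \ref{sec:analysis} contains the proof, Section \ref{sec:example} the counterexample and Section \ref{sec:conclusions} the conclusions. Two elementary lemmas are proved in the Appendix.

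\section{Problem formulation}\label{sec:problem}
Let $p=\mathrm{d}/\mathrm{d}t$ and $t_k=kh$. The data come from the single-input single-output system
\[
x(t)=G^*(p)u(t),\qquad y(t_k)=x(t_k)+v(t_k),\qquad k=1,\dots,N,
\]
where $G^*=B^*/A^*$, $\deg A^*=n^*$, $\deg B^*=m^*$ and $A^*(0)=1$. The input is the known multisine
\[
u(t)=\alpha_0+\sum_{l=1}^{m_u}\alpha_l\cos(\omega_lt+\psi_l),
\qquad 0<\omega_1<\dots<\omega_{m_u},\quad \alpha_1,\dots,\alpha_{m_u}>0.
\]
The model is $G=B/A$, with $n\ge\max(m,1)$ and
\[
A(p)=1+a_1p+\dots+a_np^n,\qquad B(p)=b_0+b_1p+\dots+b_mp^m.
\]
We write $\ba=[a_1,\dots,a_n]^\top$ and $\bth=[a_1,\dots,a_n,b_0,\dots,b_m]^\top$. The true values $\ba^*$ and $\bth^*$ are padded with zeros if necessary.

Let $\Omega\subset\mathbb{R}^n$ be the open set of those $\ba$ for which $A$ has $n$ zeros in the open left half-plane. Every such $A$ is a product of factors $1+\beta p+\gamma p^2$ and at most one factor $1+\delta p$, all with positive coefficients, and conversely. So $\Omega$ is a continuous image of $(0,\infty)^n$, and is connected. We call $\bth$ \emph{admissible} if $\ba\in\Omega$ and $A,B$ are coprime.

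\section{The SRIVC-c estimator}\label{sec:estimator}
As in \cite{grpw}, $F(p)y(t_k)$ denotes the sampled response of $F$ to the ZOH or FOH interpolant of the output samples. The sampled steady-state response to the CT input is denoted by $\{F(p)u(t)\}_{t_k}$. Given $\bth$, the filtered output is $y_f(t_k)=A^{-1}(p)y(t_k)$, and the regressor and instrument vectors are
\begin{align*}
\bph_f(t_k)&=\Big[-\frac{p}{A}y(t_k),\ \dots,\ -\frac{p^n}{A}y(t_k),\ \Big\{\frac{1}{A}u(t)\Big\}_{t_k},\ \dots,\ \Big\{\frac{p^m}{A}u(t)\Big\}_{t_k}\Big]^\top,\\
\hat{\bph}_f(t_k)&=\{\bg(p)u(t)\}_{t_k},\qquad
\bg(s):=\frac{1}{A}\big[-sG,\ \dots,\ -s^nG,\ 1,\ \dots,\ s^m\big]^\top.
\end{align*}
Starting from $\bth_1^N=\bth_1$, the estimator forms these signals at $\bth_j^N$ and sets
\begin{equation}\label{eq:iter}
\bth_{j+1}^N=\Big[\frac1N\sum_{k=1}^N\hat{\bph}_f(t_k)\bph_f^\top(t_k)\Big]^{-1}
\Big[\frac1N\sum_{k=1}^N\hat{\bph}_f(t_k)y_f(t_k)\Big].
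\end{equation}
The algorithm in \cite{grpw} also reflects unstable poles, a step that has no effect on admissible iterates.

\subsection{The consistency theorem of Gonz\'alez et al.}
The analysis in \cite{grpw} replaces the averages in \eqref{eq:iter} by $\Eb\{\cdot\}=\lim_{N\to\infty}N^{-1}\sum_{k=1}^N\mathbb{E}\{\cdot\}$. We call the result the \emph{asymptotic iteration}, and denote its iterates by $\bth_j$ and its normal matrix by
\[
\bR_h(\bth):=\Eb\{\hat{\bph}_f(t_k)\bph_f^\top(t_k)\}.
\]
This matrix is \emph{generically non-singular} if it is non-singular at every admissible $\bth$ whose $\ba$ lies outside a Lebesgue null subset of $\mathbb{R}^n$. Theorem 4 of \cite{grpw} makes three assertions:
\begin{enumerate}[label=(S\arabic*)]
\item For some $h^*>0$ and all $h\le h^*$, $\bR_h$ is generically non-singular.
\item For $h\le h^*$, the iterations can converge only to $\bth^*$.
\item For every $j\ge1$, the $(j+1)$-th iterate tends to $\bth^*$ as $N\to\infty$; that is, $\bth_{j+1}=\bth^*$.
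\end{enumerate}

\section{Consistency analysis}\label{sec:analysis}
We use the hypotheses of \cite{grpw}:
\begin{enumerate}[label=(A\arabic*)]
\item $G^*$ is proper and asymptotically stable, and $A^*,B^*$ are coprime.
\item The noise is stationary, with zero mean and finite variance.
\item $2m_u\ge n+m$ and $\alpha_0\ne0$.
\item The iterates are admissible.
\item $\min(n-n^*,m-m^*)=0$.
\end{enumerate}
In (A4) we have made explicit that $\deg A=n$, which is needed for the prefilter $p^n/A$ to be proper. Throughout, we take $h\omega_{m_u}<\pi$. This costs nothing in a result about small $h$.

\subsection{An identity for the asymptotic iteration}
Put $\Lambda=\{0,\pm i\omega_1,\dots,\pm i\omega_{m_u}\}$, so that $u(t)=\sum_{s\in\Lambda}c_se^{st}$ with $c_{-s}=\overline{c_s}\ne0$. By (A3), $\Lambda$ has more than $n+m$ points. We say that a sampled signal has \emph{gain} $\mathbf{f}$ if its expected value is $\sum_{s\in\Lambda}c_s\mathbf{f}(s)e^{st_k}$, up to an exponentially decaying transient. For $s,s'\in\Lambda$, the time average of $e^{(s+s')t_k}$ vanishes unless $s'=-s$, since $|s+s'|h<2\pi$. Hence $\Eb$ of the outer product of a deterministic signal of gain $\mathbf{f}_1$ and a signal of gain $\mathbf{f}_2$ equals
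\[
\langle\mathbf{f}_1,\mathbf{f}_2\rangle:=\sum_{s\in\Lambda}|c_s|^2\,\mathbf{f}_1(-s)\,\mathbf{f}_2(s)^\top.
\]

Holding $e^{st_k}$, filtering it by $F$ and sampling multiplies it by a number $F_h(s)$, given by \eqref{eq:hold} in the Appendix. We set $F_0:=F$. The instrument is deterministic with gain $\bg$. As the noise has zero mean, the regressor has gain
\[
\br_h(s):=\Big[-\Big(\frac{s}{A}\Big)_{\!h}G^*,\ \dots,\ -\Big(\frac{s^n}{A}\Big)_{\!h}G^*,\ \frac1A,\ \dots,\ \frac{s^m}{A}\Big]^\top.
\]
Thus $\bR_h=\langle\bg,\br_h\rangle$. For $h=0$ this formula defines a matrix $\bR_0(\bth)$, which is rational in $\bth$ and finite whenever $A$ has no zero in $\Lambda$.

The residual $y_f(t_k)-\bph_f^\top(t_k)\bth=y(t_k)-\{G(p)u(t)\}_{t_k}$ does not involve the hold. Its gain is
\begin{equation}\label{eq:residual}
G^*-G=\frac{(A-A^*)G^*+B^*-B}{A}=\br_0^\top(\bth^*-\bth).
\end{equation}
Subtracting $\bR_h(\bth_j)\bth_j$ from both sides of $\bR_h(\bth_j)\bth_{j+1}=\Eb\{\hat{\bph}_fy_f\}$ therefore gives
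\begin{equation}\label{eq:key}
\boxed{\ \bR_h(\bth_j)\,(\bth_{j+1}-\bth_j)=\bR_0(\bth_j)\,(\bth^*-\bth_j).\ }
\end{equation}

\subsection{The corrected theorem}
\begin{thm}\label{thm:main}
Assume (A1) to (A5) and $h\omega_{m_u}<\pi$, with a ZOH or FOH on the output. There is a relatively closed null set $Z\subset\Omega$, independent of $h$ and disjoint from a neighbourhood of $\ba^*$, for which the following statements hold. In them, $\bth$ is called \emph{regular} if it is admissible and $\ba\notin Z$.
\begin{enumerate}[label=\arabic*.]
\item There is $h^*>0$ such that $\bR_h$ is generically non-singular for every $h\le h^*$.
\item No regular point other than $\bth^*$ is a converging point of the asymptotic iteration.
\item For every compact set $K$ of regular points there are $C,h_K>0$, with $Ch_K\le1/2$, such that if $h\le h_K$ and $\bth_j\in K$, then $\bR_h(\bth_j)$ is non-singular and
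\begin{equation}\label{eq:contract}
\|\bth_{j+1}-\bth^*\|\le Ch\,\|\bth_j-\bth^*\|.
\end{equation}
If $n=n^*$, the constants can be chosen so that, for $\bth_1\in K$, all iterates are regular and \eqref{eq:contract} holds for all $j\ge1$. In particular, $\bth_j\to\bth^*$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Statement 1.} Write $\bg=\mathbf{S}(\bth)\mathbf{q}/A^2$, where $\mathbf{q}=[1,s,\dots,s^{n+m}]^\top$. By Lemma \ref{lem:sylvester}, the square matrix $\mathbf{S}(\bth)$ is non-singular at admissible points and, by (A1) and (A5), at $\bth^*$. Moreover,
\[
\det\bR_h(\bth)=\det\mathbf{S}(\bth)\,D_h(\ba),\qquad D_h(\ba):=\det\langle\mathbf{q}/A^2,\br_h\rangle.
\]
At $\bth^*$ we have $\br_0=\bg$. So, for real $\mathbf{z}\ne\mathbf{0}$,
\[
\mathbf{z}^\top\bR_0(\bth^*)\mathbf{z}=\sum_{s\in\Lambda}|c_s|^2\,\frac{|\mathbf{z}^\top\mathbf{S}(\bth^*)\mathbf{q}(s)|^2}{|A^*(s)|^4}>0,
\]
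because a non-zero polynomial of degree at most $n+m$ cannot vanish on all of $\Lambda$. The rational function $D_0$ is thus finite and non-zero at $\ba^*$, and $Z:=\{\ba\in\Omega:D_0(\ba)=0\}$ has the stated properties.

Fix one point $\ba^\circ\in\Omega\setminus Z$. By Lemma \ref{lem:hold}, there is $h^*>0$ such that $D_h(\ba^\circ)\ne0$ for all $h\le h^*$, and each $D_h$ is real analytic on $\Omega$. A real analytic function on a connected open set either vanishes identically or has a zero set of measure zero \cite{mityagin}. This proves Statement 1.

\emph{Statement 2.} If $\bth_j\to\bar{\bth}$ with $\bar{\bth}$ regular, then \eqref{eq:key} gives $\bR_0(\bar{\bth})(\bth^*-\bar{\bth})=\mathbf{0}$ by continuity. Since $\bR_0$ is non-singular at regular points, $\bar{\bth}=\bth^*$.

\emph{Statement 3.} On $K$, the matrix $\bR_0^{-1}$ is bounded, and $\bR_h-\bR_0=O(h)$ uniformly by Lemma \ref{lem:hold}. Hence $\bR_h^{-1}$ exists and is uniformly bounded on $K$ for small $h$. The bound \eqref{eq:contract} follows on rewriting \eqref{eq:key} as
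\begin{equation}\label{eq:error}
\bth_{j+1}-\bth^*=\bR_h^{-1}(\bth_j)\big[\bR_h(\bth_j)-\bR_0(\bth_j)\big](\bth_j-\bth^*).
\end{equation}
If $n=n^*$, then $\bth^*$ is the centre of a closed ball $U$ of regular points. Apply the bound to $K\cup U$, and reduce $h_K$ until one step maps $K\cup U$ into the concentric ball of half the radius. All later iterates then stay in $U$.
\end{proof}

\begin{rem}
Statement 1 is (S1). The proof of (S2) in \cite{grpw} cancels a matrix that is shown only to be generically non-singular. Up to the order of its entries, that matrix is $\langle\mathbf{q}/A^2,\mathbf{q}/(AA^*)\rangle$. Since $\br_0=\mathbf{S}(\bth^*)\mathbf{q}/(AA^*)$, it is singular exactly on $Z$, so Statement 2 has the same exceptional set as the original argument. Statement 3 replaces (S3), which by \eqref{eq:error} holds only when $\bR_h(\bth_j)-\bR_0(\bth_j)$ annihilates $\bth_j-\bth^*$.
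\end{rem}

\begin{rem}
Almost every point of $\Omega\times\mathbb{R}^{m+1}$ is regular. For $n=n^*$, the iteration therefore converges to $\bth^*$ from almost every stable initial model, once $h$ is below a threshold that depends on that model. For $n>n^*$, the prefilter $p^n/A^*$ is improper and $\bth^*$ is not admissible. Statements 1 and 2 and the bound \eqref{eq:contract} cover this case, but we do not claim that the iteration with a hold converges.
\end{rem}

\subsection{Multisine reconstruction and finite samples}
The hold is the only obstacle to (S2) and (S3). Following a possibility raised in \cite[Remark 6]{grpw}, replace the held output by
\begin{equation}\label{eq:reconstruct}
\hat y(t)=\sum_{s\in\Lambda}Y_se^{st},\qquad Y_s=\frac1N\sum_{k=1}^Ny(t_k)e^{-st_k},
\end{equation}
and filter it in steady state, like the input. This only requires $A$ to have no zero in $\Lambda$, so (A4) and the pole reflection are dropped.

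\begin{cor}\label{cor:exact}
Assume (A1) to (A3), (A5) and $h\omega_{m_u}<\pi$. With the reconstruction \eqref{eq:reconstruct}, the normal matrix is non-singular at $\bth^*$ and at every regular point, and every well-defined step of the asymptotic iteration returns $\bth^*$. Thus (S1), (S2) and (S3) hold.
\end{cor}
\begin{proof}
Since $\mathbb{E}\{Y_s\}\to c_sG^*(s)$, identity \eqref{eq:key} holds with $\bR_0$ in place of $\bR_h$. It then reads $\bR_0(\bth_j)(\bth_{j+1}-\bth^*)=\mathbf{0}$. The non-singularity of $\bR_0$ was shown above.
\end{proof}

The passage from $\Eb$ to sample averages is made in \cite{grpw} by citing ergodic lemmas. All that is needed is
\begin{equation}\label{eq:ergodic}
\sigma_N(s):=\sum_{k=1}^Nv(t_k)e^{-st_k}=o(N)\quad\text{almost surely, for each }s\in\Lambda.
\end{equation}
This holds, for instance, for zero-mean i.i.d.\ noise of finite variance passed through a stable rational filter. It does not follow from (A2), which allows $v$ to be a random constant.

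\begin{cor}\label{cor:finite}
Assume (A1) to (A3), (A5), \eqref{eq:ergodic} and $h\omega_{m_u}<\pi$, and let $\bth_1$ be regular. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item a ZOH or FOH is used, $n=n^*$ and $h\le h_K$, with $C,h_K$ as in Theorem \ref{thm:main} for $K=\{\bth_1\}$; or
\item the reconstruction \eqref{eq:reconstruct} is used, in which case we put $C=0$.
\end{enumerate}
Then, almost surely, there are $\epsilon_N\to0$ such that for all large $N$ and all $j\ge1$,
\[
\|\bth_{j+1}^N-\bth^*\|\le(Ch)^j\|\bth_1-\bth^*\|+2\epsilon_N.
\]
\end{cor}
\begin{proof}
In case (a), let $U$ be the ball in the proof of Theorem \ref{thm:main}. In case (b), let it be a closed ball about $\bth^*$ on which $\bR_0$ is finite and non-singular. We claim that the averages in \eqref{eq:iter} converge to their $\Eb$ values uniformly on $\{\bth_1\}\cup U$.

In case (b), this follows from $Y_s\to c_sG^*(s)$. In case (a), the sampled prefilters have impulse responses $\beta_r$ that decay exponentially, uniformly on this set. The noise-free terms consist of geometric sums and transients, and converge uniformly. Up to transients, the noise terms are combinations, with bounded coefficients, of
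\[
\frac1N\sum_{k=1}^Ne^{-st_k}\sum_{r=0}^{k-1}\beta_rv(t_{k-r})
=\frac1N\sum_{r=0}^{N-1}\beta_re^{-srh}\sigma_{N-r}(s)
=O\Big(\frac1N\max_{M\le N}|\sigma_M(s)|\Big)\to0.
\]
This proves the claim. On this set, a step of \eqref{eq:iter} therefore differs from the asymptotic step by at most some $\epsilon_N\to0$. For large $N$ it lands in $U$, and $\|\bth_{j+1}^N-\bth^*\|\le Ch\|\bth_j^N-\bth^*\|+\epsilon_N$ for all $j$. Iterating this bound with $Ch\le1/2$ gives the result.
\end{proof}

\section{A counterexample}\label{sec:example}
This section is not used in the proofs above. It shows that the changes to (S2) and (S3) are forced, even with correct model orders and no noise. Take $n=n^*=2$, $m=m^*=1$ and
\begin{equation}\label{eq:example}
G^*=\frac{Q^*}{P^*}=\frac{85s+10}{4s^2+s+2},\qquad
u(t)=\sqrt{33}+2\cos t+2\sqrt{11}\cos2t.
\end{equation}
Let $\bar{\bth}=[\tfrac12,\tfrac12,8,5]^\top$, which represents $\bar G=(10s+16)/P$ with $P=s^2+s+2$. This point is admissible and differs from $\bth^*$, and (A1), (A3) and (A5) hold.

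\begin{prop}
Consider \eqref{eq:example} under (A2), with a ZOH or FOH on the output. For every sufficiently small $h>0$:
\begin{enumerate}[label=\arabic*.]
\item $\bR_h(\bar{\bth})$ is non-singular, and the asymptotic iteration started at $\bar{\bth}$ stays there. Hence (S2) fails.
\item $\bth_2\ne\bth^*$ for almost every $\bth_1\in\Omega\times\mathbb{R}^2$. Hence (S3) fails, even generically.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Statement 1.} With $E=G^*-\bar G$, substitution gives
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|ccccc}
s&|c_s|^2&G^*(s)&\bar G(s)&P(-s)^2&|c_s|^2E(s)/P(-s)^2\\ \hline
0&33&5&8&4&-\frac{33}{8}\cdot6\\
i&1&13-36i&13-3i&-2i&-\frac{33}{8}\cdot(-4)\\
2i&11&1-12i&1-9i&8i&-\frac{33}{8}\cdot1
\end{array}
\]
and the conjugate values at $-i$ and $-2i$. At $\bar{\bth}$, each entry of $\bg$ is $Q/P^2$ with $\deg Q\le3$. The fourth difference of a cubic is zero, so
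\[
\langle Q/P^2,E\rangle=-\tfrac{33}{8}\big[Q(-2i)-4Q(-i)+6Q(0)-4Q(i)+Q(2i)\big]=0.
\]
By \eqref{eq:residual}, $\bR_0(\bar{\bth})(\bth^*-\bar{\bth})=\mathbf{0}$. In view of \eqref{eq:key}, it remains to prove that $\bR_h(\bar{\bth})$ is non-singular.

We work in the five-dimensional space $\mathbb{C}^\Lambda$ of functions on $\Lambda$. The map $f\mapsto\langle\bg,f\rangle$ has rank four by Lemma \ref{lem:sylvester}, so its kernel is spanned by $E$. It thus suffices to show that $E$ and the four entries of $\br_h$ span $\mathbb{C}^\Lambda$. Since $2(1/P)_h+(s/P)_h+(s^2/P)_h=1$, their span is
\[
W_h=G^*V_h+\operatorname{span}\{1/P,\ s/P\},\qquad V_h:=\operatorname{span}\{1,\ (1/P)_h,\ (s/P)_h\}.
\]

Consider first the FOH. At $t=kh+\tau$ with $0\le\tau<h$, its error in interpolating $e^{st}$ is $\frac12\tau(h-\tau)s^2e^{st}+O(h^3)$, and $\frac12\tau(h-\tau)$ has mean $h^2/12$ over each sampling interval. By \eqref{eq:hold}, $12h^{-2}(F_h-F)\to s^2F$ as $h\to0$ for every stable, strictly proper $F$. Take $F=(3s+6)/P$, so that $4-F=P^*/P$. Both $G^*(4-F)=Q^*/P$ and $G^*(4-F_h)$ lie in $W_h$. Hence $W_h$ contains
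\[
G^*(1/P)_h,\quad G^*(s/P)_h,\quad 1/P,\quad s/P,\quad 12h^{-2}G^*(F_h-F).
\]
After multiplication by $PP^*$, these functions tend to
\[
Q^*,\quad sQ^*,\quad P^*,\quad sP^*,\quad s^2(3s+6)Q^*.
\]
The first four have degree at most three, and are independent because the quadratic $P^*$ is coprime to $Q^*$. The fifth has degree four. The five polynomials are therefore independent on the five points of $\Lambda$, and $W_h=\mathbb{C}^\Lambda$ for small $h$.

The ZOH gives the same space. Indeed, let $\mathbf{M}$ be the companion matrix of $P$ and put $z=e^{sh}$. For either hold, the sampled state of the filters $1/P$ and $s/P$ obeys a recursion $\bm{\xi}_{k+1}=e^{\mathbf{M}h}\bm{\xi}_k+\mathbf{d}_0y(t_k)+\mathbf{d}_1y(t_{k+1})$. Consequently,
\[
V_h\subseteq\big\{Q(z)/\det(z\mathbf{I}-e^{\mathbf{M}h}):\deg Q\le2\big\}.
\]
For small $h$ this is an equality, since the three generators of $V_h$ tend to the independent functions $1$, $1/P$, $s/P$. Thus $V_h$ and $W_h$ do not depend on the hold.

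\emph{Statement 2.} The functions $\det\bR_h(\bth)$ and $[\bR_h(\bth)-\bR_0(\bth)](\bth-\bth^*)$ are real analytic on the connected set $\Omega\times\mathbb{R}^2$. Both are non-zero at $\bar{\bth}$, where the second equals $\bR_h(\bar{\bth})(\bar{\bth}-\bth^*)$. They are therefore non-zero almost everywhere, and \eqref{eq:error} gives $\bth_2\ne\bth^*$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
The consistency analysis of SRIVC-c reduces to identity \eqref{eq:key} and the positivity of one Gram matrix. With a ZOH or FOH on the output, these give (S1) in full and (S2) among regular points. The unrestricted (S2) and the literal (S3) are then false, and a contraction by a factor $O(h)$ on compact sets of regular points takes the place of (S3). With a multisine reconstruction of the output, all three statements hold as written. We leave two questions open for the iteration with a hold: whether it converges when $n>n^*$, and whether a single threshold on $h$ excludes false limits for almost all initial models.

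\section{Appendix}
The first lemma is the classical non-singularity of the Sylvester matrix (see \cite[Lemma A3.1]{ss1983}).

\begin{lem}\label{lem:sylvester}
Let the model polynomials $A,B$ be coprime, with $\deg A=n$ or $\deg B=m$. Then the entries $-sB,\dots,-s^nB,A,\dots,s^mA$ of $A^2\bg$ form a basis of the polynomials of degree at most $n+m$.
\end{lem}
\begin{proof}
A linear relation among these $n+m+1$ polynomials reads $AQ=BP$, with $\deg P\le n$, $\deg Q\le m$ and $P(0)=0$. By coprimeness, $P=AT$ and $Q=BT$ for some polynomial $T$. The degree condition makes $T$ constant, and $T=P(0)/A(0)=0$.
\end{proof}

Now let $F=Q/A$, where $\ba\in\Omega$ and $Q$ is a fixed polynomial of degree at most $n$, and let $f$ be the impulse response of $F-F(\infty)$. For $s\in\Lambda$, let $e_h(t)$ be the ZOH or FOH interpolant of the samples $e^{skh}$, $k\in\mathbb{Z}$. Since $e_h(0)=1$ and $e_h(t+kh)=e^{skh}e_h(t)$, the sampled steady-state response of $F$ to $e_h$ is $F_h(s)e^{st_k}$, where
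\begin{equation}\label{eq:hold}
F_h(s)=F(\infty)+\int_0^\infty f(t)\,e_h(-t)\,\mathrm{d}t.
\end{equation}

\begin{lem}\label{lem:hold}
$F_h(s)$ is analytic in $\ba\in\Omega$, and $F_h(s)=F(s)+O(h)$ uniformly on compact subsets of $\Omega$.
\end{lem}
\begin{proof}
A companion realisation gives $f(t)=\mathbf{c}^\top e^{\mathbf{M}t}\mathbf{d}$, where $\mathbf{c}$, $\mathbf{M}$, $\mathbf{d}$ and $F(\infty)$ are polynomial in $\ba$ and $1/a_n$. On a small complex neighbourhood of any point of $\Omega$, $f(t)$ is thus holomorphic in $\ba$ and, by stability, satisfies $|f(t)|\le\kappa e^{-\gamma t}$ with fixed $\kappa,\gamma>0$. As $|e_h|\le1$, the integral in \eqref{eq:hold} converges uniformly there and is holomorphic. Replacing $e_h(-t)$ by $e^{-st}$ in \eqref{eq:hold} gives $F(s)$, and $|e_h(t)-e^{st}|\le|s|h$. Hence $|F_h(s)-F(s)|\le\kappa|s|h/\gamma$.
\end{proof}

\end{document}
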